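# Transfer of Value Functions via Moment Methods: The Distance to the Source Is the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a value function inherited from a source task reduces the cost of reinforcement learning. The target is an arbitrary discounted MDP, accessed only through episodes, whose optimal value function under the mellowmax operator with parameter $\kappa$ is linear in $d$ features. Given a source value function at uniform distance $\Delta$ from it, we solve the target with time and samples $d^{O(1+\kappa\Delta)}$ times a polynomial in the remaining parameters. No completeness, coverage or reset assumption is needed. We prove that this exponent has the optimal order among statistical query algorithms, although a number of samples nearly linear in $d$ suffices with unlimited computation. Finally, we show that the radius within which plain on-policy semi-gradient fine-tuning always succeeds is exactly $1/\kappa$.

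## 1 Introduction

Reinforcement learning (RL) is expensive, and a common remedy is to start from the solution of a similar task. Good features alone do not remove the expense. Even when the optimal value function is exactly linear, learning can require exponentially many samples [22, 23], and it can be computationally hard when few samples suffice [12]. It is therefore natural to ask whether a transferred value function makes such problems tractable, and how accurate it must be.

Tirinzoni, Rodriguez Sanchez and Restelli [18] build a prior from source value functions and define a Gibbs posterior through the mellow temporal-difference (TD) error. Since this posterior is intractable, they fit a variational approximation by stochastic gradients. Their analysis suggests that one source close to the target is enough. However, it bounds the Bellman error of a global minimizer on i.i.d. data, and the bound contains a variance term that does not vanish. It does not address the return of the agent, exploration, or whether the minimizer can be found.

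We show that the relevant quantity is $\rho=\kappa\Delta$, the distance to the source in units of the temperature $1/\kappa$. The table gives the dependence on $\rho$ and $d$ for normalized features.

| Method | Result |
|---|---|
| Polynomial moment transfer (Theorem 1) | time and samples $d^{O(1+\rho)}$ |
| Any statistical query algorithm (Theorem 2) | precision $d^{-\Omega(\rho)}$, or $e^{\Omega(\sqrt d)}$ queries |
| An exact Gibbs posterior (Theorem 3) | $e^{O(\rho)}\widetilde O(d)$ samples, exponential time |
| Semi-gradient fine-tuning (Theorem 4) | succeeds within Euclidean radius $1/\kappa$, can fail beyond it |

Thus a source within any fixed number of temperatures makes linear realizability sufficient for polynomial-time RL, at every horizon. The source need not supply a good policy, and the dynamics are unrestricted. On the other hand, replacing the exact posterior by an efficient method based on estimated expectations has a price, and the distance to the source is its exponent.

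## 2 Preliminaries

A task is a discounted MDP with state space $\mathcal S$, finite action set $\mathcal A$, initial distribution $p_0$ and discount $\gamma\in[0,1)$. Rewards may be random and satisfy $|r|\le R_{max}$. For a bounded $Q:\mathcal S\times\mathcal A\to\mathbb R$, the mellowmax value [1], the induced policy, and the TD error on a transition $(s,a,r,s')$ are

$$V_Q(s)=\frac1\kappa\log\frac1{|\mathcal A|}\sum_a e^{\kappa Q(s,a)},\qquad \pi_Q(a|s)=\frac{e^{\kappa(Q(s,a)-V_Q(s))}}{|\mathcal A|},\qquad b(Q)=r+\gamma V_Q(s')-Q(s,a).$$

The fixed point $\widetilde Q$ of the mellow Bellman operator is the unique bounded function with $\mathbb E[b(\widetilde Q)\mid s,a]=0$. We write $\widetilde V$ and $\widetilde\pi$ for its value and policy. This policy maximizes the regularized return [8]

$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big(r_t-\frac1\kappa\log\big(|\mathcal A|\pi(a_t|s_t)\big)\Big).$$

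All our guarantees concern this objective. Let $\operatorname{gap}(\pi)=J(\widetilde\pi)-J(\pi)$. The regret of $\pi_1,\dots,\pi_N$ is $\operatorname{Reg}_N=\sum_i\operatorname{gap}(\pi_i)$.

An *episode* starts from $p_0$ and is stopped with probability $1-\gamma$ after each transition. Its last transition follows the discounted occupancy distribution $\nu_\pi$. For every bounded $f\ge0$,

$$\mathbb E_{\nu_\pi}f(s)=(1-\gamma)\mathbb E_{p_0}f+\gamma\,\mathbb E_{\nu_\pi}f(s')\ \ge\ \gamma\,\mathbb E_{\nu_\pi}f(s').\tag{1}$$

The regularized reward has the same conditional mean as $\widetilde V(s)-\gamma\widetilde V(s')-\frac1\kappa\log\frac{\pi(a|s)}{\widetilde\pi(a|s)}$. Telescoping gives

$$\kappa(1-\gamma)\operatorname{gap}(\pi)=\mathbb E_{\nu_\pi}KL\big(\pi(\cdot|s)\,\|\,\widetilde\pi(\cdot|s)\big).\tag{2}$$

The agent receives a source value function $Q_s$, features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$, and numbers $\Delta,R>0$.

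**Assumption 1.** We have $\widetilde Q=Q_s+w^*\cdot\phi$ for an unknown $w^*$ with $\kappa\|w^*\|_2\le R$, and $\|\widetilde Q-Q_s\|_\infty\le\Delta$. We set $\rho=\kappa\Delta$.

If source and target are both linear, $w^*$ is the difference of their weights. We call the features *normalized* if $R\le\rho\sqrt d$. By John's ellipsoid theorem, a linear change of the features always achieves this. We also set

$$B=\frac{2R_{max}}{1-\gamma}+4\Delta+\frac2\kappa ,$$

which bounds $|b(Q)|$ whenever $\|Q-\widetilde Q\|_\infty\le2\Delta+1/\kappa$.

Assumption 1 allows any dynamics, since rewards can be chosen to make any bounded function the fixed point. It also allows a poor source policy. With one state, $Q_s=0$ and $\widetilde Q=(\Delta,-\Delta)$, the source policy has gap $\log\cosh(\rho)/(\kappa(1-\gamma))$, which is unbounded as $\gamma\to1$.

Our lower bound uses the *statistical query* (SQ) model [13]. A query consists of a policy, possibly history dependent, and a function $h$ of a whole episode with values in $[-1,1]$. The answer is any number within a tolerance $\tau$ of the mean of $h$ under that policy. An SQ algorithm makes adaptive queries, computes without restriction, and outputs a policy. Tolerance $\tau$ corresponds to averaging about $\tau^{-2}$ episodes. The model covers gradient methods, variational or otherwise, whose guarantees tolerate small errors in the estimated gradients.

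## 3 Moment Transfer Learning

We first give a general procedure in Section 3.1. Sections 3.2 and 3.3 instantiate it, and Section 3.4 relates it to ordinary Q-learning.

### 3.1 Algorithm

Write $\widetilde Q=Q_s+y^*/\kappa$ and consider estimates $Q=Q_s+y/\kappa$, where $y$ and $y^*$ take values in $[-\rho,\rho]$. We do not square the TD error. Instead, we correlate it with a function $g$ of the estimation error. If $g$ is increasing, $g(0)=0$, and $g+g'\ge c$ on $[-2\rho,\infty)$, then Lemma 1 shows that

$$c(1-\gamma)\operatorname{gap}(\pi_Q)\le-\mathbb E_{\nu_{\pi_Q}}\big[b(Q)\,g(y-y^*)\big].\tag{3}$$

The right side involves only the agent's own data, so no coverage is needed. It is linear in the TD error, so no double sampling is needed.

The function $y^*$ is unknown. We therefore choose *test features* $\Psi(y,s,a)$, continuous in $y$, such that $g(y-y^*(s,a))=\langle\theta^*,\Psi(y,s,a)\rangle$ for some $\theta^*$. An online linear learner then competes with $\theta^*$.

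**Algorithm 1** Moment Transfer

**Require:** source $Q_s$, radius $\rho$, test features $\Psi$, initial vector $\theta_1$.

For $i=1,\dots,N$:

1. Let $y_i(s,a)$ be the smallest $y\in[-\rho,\rho]$ with $\langle\theta_i,\Psi(y,s,a)\rangle\ge0$, or $\rho$ if there is none. Set $Q_i=Q_s+y_i/\kappa$. These values are computed only at visited states.
2. Run one episode with $\pi_i=\pi_{Q_i}$. On its last transition, compute $b=b(Q_i)$ and $\psi=\Psi(y_i(s,a),s,a)$.
3. Set $f_i=b\psi$ if $b\langle\theta_i,\psi\rangle\ge0$, and $f_i=0$ otherwise.
4. Obtain $\theta_{i+1}$ from an online learner given the loss $\langle f_i,\cdot\rangle$.

### 3.2 Polynomial Moment Transfer

The function $1-e^{-x}$ satisfies $g+g'=1$, but has no finite polynomial expansion. We do not need to approximate it to the final accuracy, because (3) only requires an inequality. A degree that depends on $\rho$ alone is enough.

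Let $m$ be the smallest odd integer with $m\ge6\rho$, and set

$$g(x)=1-\sum_{j=0}^m\frac{(-x)^j}{j!},\qquad \Psi(y,s,a)=\Big(\frac{g^{(j)}(y)}{j!}\big(-R\phi(s,a)\big)^{\otimes j}\Big)_{j=0}^m .\tag{4}$$

The dimension of $\Psi$ is $D=\sum_{j\le m}d^j$. We start from $\theta_1=0$ and let $\theta_{i+1}$ be the projection of $\theta_i-\alpha f_i$ onto the Euclidean ball of radius $\sqrt{m+1}$. The vector $\theta$ plays the role of the first $m$ moments of a posterior over weights.

### 3.3 Gibbs Transfer

For comparison, we also maintain a full posterior. Let $\mathcal N$ be an $N^{-1/2}$-net of the ball of radius $R$ in $\mathbb R^d$, with $|\mathcal N|\le(1+2R\sqrt N)^d$. For $v\in\mathcal N$, let $y_v$ be $v\cdot\phi$ clipped to $[-\rho,\rho]$, and set

$$\Psi_v(y,s,a)=1-e^{y_v(s,a)-y}.$$

We take $\theta_i$ to be the distribution on $\mathcal N$ with $\theta_i(v)\propto\exp(-\alpha\sum_{j<i}f_j(v))$.

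### 3.4 Following the Semi-Gradient

The choice $g(x)=x$ corresponds to ordinary Q-learning. Starting from $w_1=0$, let $Q_i=Q_s+w_i\cdot\phi$, run $\pi_{Q_i}$, and update on the last transition by

$$w_{i+1}=w_i+\alpha_i\,b(Q_i)\,\phi(s,a).\tag{5}$$

There is no clipping or projection. In [18], residual gradients are preferred because semi-gradient updates may move away from a good initial solution. We determine the radius at which this becomes possible under on-policy sampling.

## 4 Theoretical Analysis

We begin with the question of whether a nearby source makes the target tractable.

**Theorem 1.** *Under Assumption 1, let $\Gamma=e^\rho\sum_{j\le m}R^j/j!$ and $\alpha=\sqrt{m+1}/(B\Gamma\sqrt N)$. Polynomial moment transfer satisfies*

$$\mathbb E\operatorname{Reg}_N\le\frac{2B\Gamma\sqrt{(m+1)N}}{1-\gamma}.$$

*Each step takes $\operatorname{poly}(|\mathcal A|,D)$ arithmetic operations and $|\mathcal A|$ root computations for univariate polynomials of degree at most $m$. The method can also be run with $ND$ statistical queries of tolerance $(ND)^{-1/2}$, in which case the bound holds with $9$ in place of $2$.*

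The proof is in Appendix A.1. For normalized features, $\Gamma\le e^{2\rho}d^{m/2}$ and $m\le6\rho+2$. A uniformly chosen $\pi_i$ therefore has expected gap at most $\varepsilon$ once

$$N\ge\frac{4(m+1)e^{4\rho}B^2}{(1-\gamma)^2\varepsilon^2}\;d^{\,6\rho+2}.$$

Neither the horizon nor the accuracy appears in the exponent. If only one of $M$ sources satisfies Assumption 1, we can run the method on each and compare the outputs by Monte Carlo evaluation. If $\widetilde Q-Q_s$ is only within $\varepsilon_0\le1/\kappa$ of $w^*\cdot\phi$, the regret per episode grows by at most $2e^{2\rho+1}\kappa B\varepsilon_0/(1-\gamma)$, with no factor of $d$.

Next, we show that the exponent must grow linearly with $\rho$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\rho=\kappa\Delta\ge C$ and $k=\lfloor\rho/C\rfloor$, and let $d$ be sufficiently large in terms of $k$. There is a distribution $\mathcal D$ over tasks with common normalized features, $\gamma=1/2$, $R_{max}=2\Delta$ and $|\mathcal A|\le e^\rho$, all satisfying Assumption 1 with $Q_s=0$, such that the following holds.*

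*For every SQ algorithm making at most $e^{\sqrt d/4}$ queries of tolerance $d^{-k/10}$, there are valid answers under which its output has gap at least $\Delta/4$, with probability at least $0.99$ over the task and the algorithm's randomness.*

The proof is in Appendix A.2 and uses no complexity assumption. The algorithm may know $\mathcal D$ exactly, so further source tasks drawn independently from $\mathcal D$ cannot help.

Measure the cost of an SQ algorithm by the larger of its number of queries and its inverse tolerance. For fixed $\rho\ge C$ and small fixed accuracy, Theorems 1 and 2 show that the worst-case cost of transfer grows with the dimension as

$$d^{\,\Theta(\kappa\Delta)}.$$

This cost does not come from a lack of information.

**Theorem 3.** *Under Assumption 1, Gibbs transfer with $\alpha=\sqrt{2\log|\mathcal N|/N}\,/(Be^{2\rho})$ satisfies*

$$\mathbb E\operatorname{Reg}_N\le\frac{Be^{2\rho}\sqrt N}{1-\gamma}\Big(1+\sqrt{2d\log(1+2R\sqrt N)}\Big).$$

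The proof is in Appendix A.3. On the tasks of Theorem 2, the exact posterior needs $e^{O(\rho)}\widetilde O(d)$ episodes. An SQ method with polynomially many queries needs the precision of $d^{\Omega(\rho)}$ episodes.

Our last result identifies when the simplest method is enough.

**Theorem 4.** *Consider update (5).*

*(i) Suppose Assumption 1 holds with $\kappa\|w^*\|_2\le\rho<1$. Let $\delta\in(0,1)$, $\Lambda=\log(e/\delta)$ and $\alpha_i=(1-\rho)/(16\kappa B\sqrt{N\Lambda})$. With probability at least $1-\delta$,*

$$\operatorname{Reg}_N\le\frac{16B\sqrt{N\Lambda}}{(1-\rho)^2(1-\gamma)}.$$

*(ii) For every $\rho>1$ there are constants $c_1,c_2>0$ and a two-action task satisfying Assumption 1 with $d=1$ and $\kappa|w^*|=\rho$, such that the following holds. For any deterministic nonnegative step sizes, with probability at least $1-c_1\sum_i\alpha_i^2$, every policy played has gap at least $c_2/\kappa$.*

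The proof is in Appendix A.4. The radius in (i) does not depend on the dimension, the discount, the mixing time or the conditioning of the features. Part (ii) shows that smaller steps cannot enlarge it.

## 5 Related Works

Our setting comes from [18], which combines source value functions, linear approximators and mellowmax. Value advice has also been analyzed in tabular MDPs [9], and as a way to shorten the horizon at the cost of a bias [3].

The closest convergence result is due to van der Laan and Kallus [20], who show that suitably reweighted soft fitted Q-iteration converges locally without Bellman completeness. Theorem 4 gives an exact radius and a regret bound for an on-policy method, and Theorem 1 applies at every radius. Classical analyses of on-policy control [15, 26] require the policy to vary slowly relative to problem-dependent spectral quantities.

For KL-regularized RL, Zhao et al. [24] obtain logarithmic regret under Bellman completeness and bounded eluder dimension, and [11] studies misspecified models. Our rate is slower than that of [24], but needs no completeness. Foster, Mhammedi and Rohatgi [6] learn linear regularized value functions in finite-horizon problems when the agent can reset to visited states. Liu [14] learns from reference-policy data when the temperature is of the order of the horizon. Here the temperature only has to be comparable to the error of the source.

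Following Sinclair and Jerrum [17], Rohatgi et al. [16] show that a value function accurate to a constant factor after exponentiation suffices for accurate sampling, by backtracking in a generation tree. Theorem 1 is a learning counterpart for unknown stochastic dynamics, where backtracking is unavailable.

Computational hardness of unregularized RL is established in [10, 12] under complexity assumptions. Theorem 2 is restricted to the SQ model, but is unconditional and has a matching upper bound.

Several tools are borrowed. Lemma 1 extends the on-policy monotonicity argument for policy evaluation [19] to control and to nonquadratic potentials. The potential $e^{-x}+x-1$ is the loss used in [7]. Predicting at a root of a test function is the idea of defensive forecasting [21]. The lower bound uses moment matching and correlation bounds as in [4, 5], and our task is to make these compatible with an exact Bellman equation.

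## 6 Conclusion

A source value function within a fixed number of temperatures of the target makes linearly realizable mellow RL solvable in polynomial time. Among SQ algorithms, the degree of the polynomial is proportional to that number. Below one temperature in weight space, plain semi-gradient updates suffice.

The constants in the two exponents are far apart, and the hard tasks use $e^{\Theta(\rho)}$ actions. We leave open the exponent for two actions, and whether a standard complexity assumption extends Theorem 2 to all efficient algorithms.

## References

[1] K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] C.-A. Cheng, A. Kolobov, and A. Swaminathan. Heuristic-guided reinforcement learning. NeurIPS, 2021.

[4] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

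[5] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.

[6] D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.

[7] D. Garg, J. Hejna, M. Geist, and S. Ermon. Extreme Q-learning: MaxEnt RL without entropy. ICLR, 2023.

[8] M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[9] N. Golowich and A. Moitra. Can Q-learning be improved with advice? COLT, 2022.

[10] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction. FOCS, 2024.

[11] H. Hong, Z. Wang, Q. Gu, and H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053.

[12] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.

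[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[14] A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

[15] F. Melo, S. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. ICML, 2008.

[16] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.

[17] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

[18] A. Tirinzoni, R. Rodriguez Sanchez, and M. Restelli. Transfer of value functions via variational methods. NeurIPS, 2018.

[19] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

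[20] L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.

[21] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. AISTATS, 2005.

[22] G. Weisz, P. Amortila, and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[23] G. Weisz, Cs. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

[24] H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML, 2025.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[26] S. Zou, T. Xu, and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. NeurIPS, 2019.

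## A Proofs

### A.1 Proof of Theorem 1

We first prove two lemmas, which are also used in Appendices A.3 and A.4.

**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be continuously differentiable and nondecreasing, with $g(0)=0$ and $g+g'\ge c$ on $[-x_0,\infty)$. Let $Q$ be bounded, and suppose that $x=\kappa(Q-\widetilde Q)\ge-x_0$ everywhere. Then*

$$-\mathbb E_{\nu_{\pi_Q}}\big[b(Q)\,g(x(s,a))\big]\ge c(1-\gamma)\operatorname{gap}(\pi_Q).$$

*Proof.* Write $\pi=\pi_Q$, $u=\kappa(V_Q-\widetilde V)$ and $G(x)=\int_0^xg$. The function $G$ is convex and nonnegative, with $G(0)=0$.

Fix a state. Since $\pi=\widetilde\pi e^{x-u}$,

$$\mathbb E_{a\sim\pi}e^{-x}=e^{-u},\qquad \mathbb E_{a\sim\pi}x-u=KL(\pi\|\widetilde\pi).$$

The map $z\mapsto G(-\log z)+c\log z$ has second derivative $\big((g+g')(-\log z)-c\big)/z^2$, so it is convex on $(0,e^{x_0}]$. Jensen's inequality with $z=e^{-x}$ gives

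$$\mathbb E_{a\sim\pi}G(x)-G(u)\ge c\,KL(\pi\|\widetilde\pi).\tag{6}$$

The Bellman equation gives $\mathbb E[\kappa b(Q)\mid s,a]=\gamma\mathbb E[u(s')\mid s,a]-x(s,a)$. Taking expectations under $\nu_\pi$,

$$\begin{aligned}-\kappa\,\mathbb E[b(Q)g(x)]&=\mathbb E\big[g(x)\big(x-\gamma u(s')\big)\big]\\&\ge\mathbb E\big[G(x)-G(\gamma u(s'))\big]\\&\ge\mathbb E\big[G(x)-\gamma G(u(s'))\big]\\&\ge\mathbb E\big[G(x)-G(u(s))\big].\end{aligned}$$

The first two inequalities use convexity and $G(0)=0$, and the third uses (1). Now apply (6) and (2). □

Let $F(\theta)$ be the mean of $f_i$ in Algorithm 1 given $\theta_i=\theta$, and let $\pi_\theta$ be the policy played.

**Lemma 2.** *Suppose $|y^*|\le\rho$, and let $g$ satisfy the conditions of Lemma 1 with $x_0=2\rho$. Suppose that*

$$\big|\langle\theta^*,\Psi(y,s,a)\rangle-g(y-y^*(s,a))\big|\le\epsilon\quad\text{for all }|y|\le\rho\text{ and all }s,a.$$

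*Then, for every $\theta$,*

$$\langle F(\theta),\theta-\theta^*\rangle\ge c(1-\gamma)\operatorname{gap}(\pi_\theta)-B\epsilon .$$

*Proof.* At the sampled pair, let $y$ be the prediction, $x=y-y^*\ge-2\rho$, and $P=\langle\theta,\psi\rangle$. By continuity of $\Psi$, $P>0$ forces $y=-\rho$ and hence $g(x)\le0$. Likewise, $P<0$ forces $y=\rho$ and hence $g(x)\ge0$.

Write the update vector as $f=b'\psi$, with $b'\in\{b,0\}$. We claim that $b'(P-g(x))\ge-b\,g(x)$. If $bP\ge0$, then $b'=b$ and the claim is immediate. If $bP<0$, then $b'=0$, and the signs above give $b\,g(x)\ge0$.

It follows that $\langle f,\theta-\theta^*\rangle\ge-b\,g(x)-B\epsilon$. Take expectations and apply Lemma 1. □

**Checking the potential.** Let $E_j(z)=\sum_{l\le j}z^l/l!$, so that $g(x)=1-E_m(-x)$ and $g'(x)=E_{m-1}(-x)$.

Every $E_j$ of even degree is positive. This is clear for $j=0$. For even $j\ge2$, a minimizer $z$ satisfies $E_{j-1}(z)=0$, so $z\ne0$ and $E_j(z)=z^j/j!>0$. Hence $g$ is increasing, and clearly $g(0)=0$.

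Since $m$ is odd, $2\rho\le m/3$ and $m!\ge2(m/3)^m$, for $x\ge-2\rho$ we have

$$g(x)+g'(x)=1+\frac{x^m}{m!}\ge1-\frac{(2\rho)^m}{m!}\ge\frac12 .$$

**Checking the test features.** Let $\theta^*=\big((\kappa w^*/R)^{\otimes j}\big)_{j\le m}$, so that $\|\theta^*\|\le\sqrt{m+1}$. Taylor's formula is exact for $g$, and therefore

$$\langle\theta^*,\Psi(y,s,a)\rangle=g\big(y-\kappa w^*\cdot\phi(s,a)\big).$$

Lemma 2 applies with $c=1/2$ and $\epsilon=0$. Moreover $|g^{(j)}(y)|\le e^\rho$ for $|y|\le\rho$, which gives $\|\Psi\|\le\Gamma$ and $\|f_i\|\le B\Gamma$.

**Bounding the regret.** Expanding $\|\theta_{i+1}-\theta^*\|^2$ and telescoping, as in [25],

$$\sum_i\langle f_i,\theta_i-\theta^*\rangle\le\frac{m+1}{2\alpha}+\frac\alpha2\sum_i\|f_i\|^2.\tag{7}$$

The right side is at most $Z:=B\Gamma\sqrt{(m+1)N}$. Taking expectations and applying Lemma 2 proves the first bound.

For the SQ version, query each coordinate of $f_i/(B\Gamma)$. The resulting estimate of $F(\theta_i)$ has error at most $B\Gamma/\sqrt N$ and norm at most $2B\Gamma$. The right side of (7) is then at most $5Z/2$. Since $\|\theta_i-\theta^*\|\le2\sqrt{m+1}$, the errors contribute at most $2Z$ in total. Lemma 2 gives $\operatorname{Reg}_N\le9Z/(1-\gamma)$.

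Finally, the remark on misspecification follows from Lemma 2 with $\epsilon=e^{2\rho+1}\kappa\varepsilon_0$, because $|g'(x)|\le e^{|x|}$. □

### A.2 Proof of Theorem 2

The construction has two hidden types of states. A state of the valuable type usually contains an action of exceptionally high value, but the two types agree on all moments of order below $k$. The linear variation of $\widetilde Q$ on typical actions is produced by changing the probability of the next type. Rewards account for the rare extreme actions, and are corrected so that they too reveal nothing at low order.

**Parameters.** Take $C$ to be an integer, and let $n=Ck\le\rho$, $A=\lceil e^{n/1024}\rceil$ and $p=4/A$. For $e\in\{\pm1\}^n$, let $t(e)$ be the average of its coordinates, and let $t^\circ(e)$ be $t(e)$ clipped to $[-\frac1{16},\frac1{16}]$.

Write $\chi_U(e)=\prod_{l\in U}e_l$. Call a function on a Boolean cube *high* if all its Fourier coefficients of degree below $k$ vanish, including the constant one. Let $\Pi$ be the projection onto degrees below $k$, and let $K\le(eC)^k$ be the number of subsets of $[n]$ of size below $k$.

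By Hoeffding's inequality, the uniform probability $q$ of the event $|t|>1/16$ is at most $2e^{-n/512}$. For a sufficiently large absolute $C$ and all $k\ge1$,

$$K\le A/200,\qquad Aq\le1/16,\qquad \log A\le n/8 .\tag{8}$$

**Two distributions.** Define $\mu_0,\mu_1$ on $\{\pm1\}^n$ by their densities with respect to the uniform distribution:

$$m_0=1,\qquad m_1(e)=1+p\Big(2^n\,\mathbb 1\{e=\mathbf 1\}-\sum_{|U|<k}\chi_U(e)\Big).$$

Here $m_1-1=p\sum_{|U|\ge k}\chi_U$ is high. Since $pK\le1/50$, we have $m_1\ge1/2$, $\mu_1(\mathbf 1)\ge p$, and $\mu_j(|t|>1/16)\le\frac32q+p$ for both $j$. Set

$$\eta_j=\frac{\Pi\big(m_j(t-t^\circ)\big)}{m_j},\qquad h_j=t-t^\circ-\eta_j .$$

Then $m_jh_j$ is high. Each Fourier coefficient of $m_j(t-t^\circ)$ is at most $\mu_j(|t|>1/16)$ in absolute value. By (8),

$$|\eta_j|\le2K\big(\tfrac32q+p\big)\le\tfrac1{16},\qquad |h_j|\le1 .$$

Let $V_j$ be the expected mellowmax of $\Delta t(e^1),\dots,\Delta t(e^A)$ for independent $e^a\sim\mu_j$. Mellowmax lies between the mean and the maximum, and is within $(\log A)/\kappa\le\Delta/8$ of the maximum. Under $\mu_1$, some $e^a$ equals $\mathbf 1$ with probability at least $1-e^{-4}$. Hence

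$$0\le V_0\le\Delta\big(\tfrac1{16}+Aq\big)\le\tfrac\Delta8,\qquad \Delta\ge V_1\ge\Delta\big(1-2e^{-4}-\tfrac18\big)\ge\tfrac{3\Delta}4 .$$

Set $r_0=(V_0+V_1)/4$, which lies in $[3\Delta/16,\Delta/2]$.

**The tasks.** There are $A$ actions and an initial state with zero features. Every other state consists of $L=n(A+1)$ pairs $(i_l,\sigma_l)\in[d]\times\{\pm1\}$, split into blocks $0,1,\dots,A$ of length $n$. Writing $\mathbf u_i$ for the standard basis of $\mathbb R^d$, let

$$\phi(s,a)=\frac1n\sum_{l\in\text{block }a}\sigma_l\mathbf u_{i_l},\qquad\text{so that }\|\phi\|_2\le1 .$$

Tasks are indexed by $z\in\{\pm1\}^d$, and $\mathcal D$ is uniform. The *pattern* of a state is $e(s,z)=(\sigma_lz_{i_l})_{l\le L}$, with blocks $e^0,\dots,e^A$. Its *type* is the $j\in\{0,1\}$ with $\chi_{[n]}(e^0)=(-1)^j$.

A *fresh state of type $j$* has density $M_j(e(s,z))$ with respect to the uniform distribution on non-initial states, where

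$$M_j(e)=\big(1+(-1)^j\chi_{[n]}(e^0)\big)\prod_{a=1}^Am_j(e^a).$$

Such a state has type $j$, and its blocks $e^1,\dots,e^A$ are independent with law $\mu_j$.

When action $a$ is taken in a state of type $j$, the reward is $\pm2\Delta$ with mean $\Delta h_j(e^a)-r_0$. Independently, the next state is fresh of type $1$ with probability

$$\lambda=\frac12+\frac{2\Delta\big(t^\circ(e^a)+\eta_j(e^a)\big)}{V_1-V_0},$$

and fresh of type $0$ otherwise. The bounds above give $|\lambda-\frac12|\le\frac25$ and a mean reward of magnitude at most $3\Delta/2$, so both laws are valid. At the initial state, the reward is $\pm2\Delta$ with mean $-r_0$, and $\lambda=1/2$.

**Realizability.** Let $w^*=\Delta z$ and $Q=w^*\cdot\phi$, so that $Q(s,a)=\Delta t(e^a)$. Since $\gamma=1/2$,

$$\mathbb E[r+\gamma V_Q(s')\mid s,a]=\Delta h_j-r_0+\frac{V_0+V_1}4+\Delta(t^\circ+\eta_j)=\Delta t(e^a).$$

At the initial state, both sides of the Bellman equation are zero. Hence $\widetilde Q=Q$, with $\|\widetilde Q\|_\infty\le\Delta$, $\kappa\|w^*\|_2=\rho\sqrt d$ and $J(\widetilde\pi)=0$.

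**Hiding one step.** The factors of $M_j$ depend on disjoint variables. It follows that the functions

$$M_j(e)-1\qquad\text{and}\qquad M_j(e)\,h_j(e^a),\quad a=1,\dots,A,\tag{9}$$

are all high. Their $L_2$ norms under the uniform distribution depend only on $k$.

**Lemma 3.** *Let $f$ be high on $\{\pm1\}^L$, and let $\psi$ be a function of the state with $|\psi|\le1$. For uniform $s$ and uniform $z$,*

$$\Pr_z\Big(\big|\mathbb E_s[f(e(s,z))\psi(s)]\big|>2\|f\|_2\,d^{-k/8}\Big)\le2d^{k/4}e^{-\sqrt d/2}.$$

*Proof.* Assume $f\ne0$. Averaging first over the signs and then over the independent indices,

$$\mathbb E_s\big[f(e(s,z))f(e(s,z'))\big]=\sum_U\hat f(U)^2\Big(\frac{z\cdot z'}d\Big)^{|U|}\le\|f\|_2^2\,\Big|\frac{z\cdot z'}d\Big|^k .$$

Let $\mathcal Z$ be the set of $z$ with $\mathbb E_s[f\psi]>2\|f\|_2d^{-k/8}$, and suppose it has probability $\beta>0$. Average over $z\in\mathcal Z$ and apply Cauchy–Schwarz in $s$. For independent uniform $z,z'\in\mathcal Z$, we obtain

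$$4d^{-k/4}\le\mathbb E\Big|\frac{z\cdot z'}d\Big|^k\le d^{-k/4}+\frac{2e^{-\sqrt d/2}}\beta .$$

The last step uses Hoeffding's inequality: for each $z$, at most a fraction $2e^{-\sqrt d/2}$ of the cube has $|z\cdot z'|/d>d^{-1/4}$. Thus $\beta\le d^{k/4}e^{-\sqrt d/2}$. Repeat the argument with $-\psi$. □

**Hiding an episode.** In the *null task*, every next state is uniform, and every reward is independently $\pm2\Delta$ with mean $-r_0$. Write $\mathbb E_z$ and $\mathbb E_\varnothing$ for expectations in task $z$ and in the null task. We claim that, for each fixed query $(\pi,h)$ and large $d$,

$$\Pr_z\big(|\mathbb E_zh-\mathbb E_\varnothing h|>d^{-k/10}\big)\le e^{-\sqrt d/3}.\tag{10}$$

Call $(s_t,a_t,r_t)$ round $t$. Round $0$ has the same law in all tasks. Let $T=\lceil k\log_2d\rceil$. Setting $h$ to zero on episodes with more than $T$ transitions changes each mean by at most $2^{-T}\le d^{-k}$. After averaging over the independent episode length, we may therefore treat $h$ as a function of rounds $0,\dots,T$.

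Consider hybrid laws in which rounds up to $t$ follow task $z$ and later rounds follow the null task. To compare hybrids $t-1$ and $t$, fix a history of the rounds before $t$. Let $\psi(s,a,r)\in[-1,1]$ be the mean of $h$ given this history, round $t$ equal to $(s,a,r)$, and a null continuation. This function does not depend on $z$.

Let $\psi_0(s,a)$ be the mean of $\psi$ under the null reward, and let

$$\psi_1(s,a)=\tfrac14\big(\psi(s,a,2\Delta)-\psi(s,a,-2\Delta)\big).$$

Given the history and $z$, the state $s_t$ follows a mixture of the two fresh laws. If it is fresh of type $j$, the two hybrids differ by

$$\mathbb E_s\Big[(M_j-1)\sum_a\pi(a|s)\psi_0(s,a)\Big]+\sum_a\mathbb E_s\Big[M_j\,h_j(e^a)\,\pi(a|s)\psi_1(s,a)\Big],$$

where $s$ is uniform and the dependence of $\pi$ on the fixed history is suppressed. By (9), Lemma 3 applies to each of these $A+1$ terms.

There are at most $T\big(2A(2d)^L\big)^T=\exp(O_k(\log^2d))$ histories. Take a union bound over all histories, both types and all terms. Except on a set of $z$ of probability $\exp\big(O_k(\log^2d)-\sqrt d/2\big)$, every one of these conditional differences is $O_k(d^{-k/8})$. Since this holds for all histories simultaneously, we may average over the history under task $z$. Summing over $t$,

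$$|\mathbb E_zh-\mathbb E_\varnothing h|\le O_k(d^{-k/8}\log d)+2d^{-k},$$

which proves (10) for large $d$.

**Concluding the proof.** Let the oracle return the null mean whenever it is a valid answer, and the true mean otherwise. Fix the randomness of the algorithm. When all answers are null means, the algorithm makes a sequence of queries and outputs a policy $\pi$, none of which depends on $z$. Append one more query, with policy $\pi$ and $h$ equal to the last reward divided by $2\Delta$.

By (10), all these null answers are valid with probability at least

$$1-\big(e^{\sqrt d/4}+1\big)e^{-\sqrt d/3}\ge0.99 .$$

On this event the algorithm outputs $\pi$. Its expected discounted reward is twice its expected last reward, and its expected regularization cost is nonnegative. For large $d$,

$$J(\pi)\le2\big(-r_0+2\Delta d^{-k/10}\big)\le-\frac\Delta4 .$$

Since $J(\widetilde\pi)=0$, the theorem follows. □

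### A.3 Proof of Theorem 3

Take $g(x)=1-e^{-x}$, for which $g+g'=1$. Choose $v\in\mathcal N$ within $N^{-1/2}$ of $\kappa w^*$, and let $\theta^*$ be the point mass at $v$. Clipping does not increase the distance to $y^*$, so Lemma 2 applies with $c=1$ and $\epsilon=e^{2\rho}N^{-1/2}$.

For losses in $[-\ell,\ell]$, exponential weights with rate $\alpha$ has regret at most $\log|\mathcal N|/\alpha+\alpha N\ell^2/2$ [2, Theorem 2.2]. Here $\ell=Be^{2\rho}$, so

$$\sum_i\langle f_i,\theta_i-\theta^*\rangle\le Be^{2\rho}\sqrt{2N\log|\mathcal N|}.$$

Take expectations, apply Lemma 2, and use the bound on $|\mathcal N|$. □

### A.4 Proof of Theorem 4

**Part (i).** Write $\alpha$ for the common step size and $b_i=b(Q_i)$. Let

$$v_i=\kappa(w_i-w^*),\qquad \rho_1=\frac{1+\rho}2,\qquad \zeta=\alpha\kappa B=\frac{1-\rho}{16\sqrt{N\Lambda}} .$$

Let $T$ be the first index with $\|v_T\|>\rho_1$. For $i<T$,

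$$\|v_{i+1}\|^2\le\|v_i\|^2+2X_i+\zeta^2,\qquad X_i=\alpha\kappa\,b_i\,v_i\cdot\phi(s,a)\in[-\zeta,\zeta].$$

Lemma 1 with $g(x)=x$, $x_0=\rho_1$ and $c=(1-\rho)/2$ gives

$$2\,\mathbb E[X_i\mid\text{past}]\le-\alpha\kappa(1-\rho)(1-\gamma)\operatorname{gap}(\pi_i).$$

Set $X_i=0$ for $i\ge T$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$, all of the first $N$ partial sums of $X_i-\mathbb E[X_i\mid\text{past}]$ are at most $\zeta\sqrt{2N\Lambda}$. On this event, for every $j<T$ with $j\le N$,

$$\|v_{j+1}\|^2+\alpha\kappa(1-\rho)(1-\gamma)\operatorname{Reg}_j\le\rho^2+2\zeta\sqrt{2N\Lambda}+N\zeta^2\le\rho^2+\frac{1-\rho}4\le\rho_1^2 .$$

By induction, $T>N$. Taking $j=N$ and using $\rho_1\le1$ proves the bound.

**Part (ii).** By rescaling, assume $\kappa=1$. Fix an integer $\ell$ with $1+1/\ell<\rho$ and a small $\sigma\in(0,1/2)$, and let $c=1-\sigma$.

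All rewards are zero, so $\widetilde Q=0$. In the initial state $s_0$, action $\xi\in\{\pm1\}$ leads through states $(\xi,1),\dots,(\xi,\ell)$ and back to $s_0$. Actions in these intermediate states have no effect. The scalar feature is

$$\phi(s_0,\xi)=c+\xi\sigma,\qquad \phi\big((\xi,j),\cdot\big)=c+\xi\sigma(1-j/\ell).$$

Take $Q_s=-\rho\phi$. Write the iterates as $Q_i=\omega_i\phi$, so that $\omega_1=-\rho$. Let $H(\omega)$ be the mean of $b\phi$ at $Q=\omega\phi$, which is continuous in $\omega$.

*The update points away from zero near $-\rho$.* As $\gamma\to1$, the occupancy becomes uniform over the $\ell+1$ positions of the cycle. The first $\ell$ TD errors tend to $-\omega\xi\sigma/\ell$, and the last tends to $\log\cosh(\omega\sigma)$. Since $\mathbb E\xi=\tanh(\omega\sigma)$,

$$(\ell+1)H(\omega)\ \longrightarrow\ -c\big(\omega\sigma\tanh(\omega\sigma)-\log\cosh(\omega\sigma)\big)-\frac{\omega\sigma^2}2\Big(1+\frac1\ell\Big).$$

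At $\omega=-\rho$, the limit equals $\frac{\rho\sigma^2}2\big(1+\frac1\ell-\rho\big)+O(\sigma^3)$, which is negative for small $\sigma$. Fix such a $\sigma$, and then fix $\gamma<1$ with $H(-\rho)<0$. By continuity, $H<0$ on $[-\rho,-\rho+\beta]$ for some $\beta\in(0,\rho)$.

*The update points inward far from zero.* Use $x$ and $u$ as in Lemma 1. At each state, $|u-\mathbb E_{a\sim\pi}x|\le\log2<1$, so $\mathbb Eu(s)^2\le\mathbb Ex^2+2|\omega|+1$. By (1),

$$\omega H(\omega)=\mathbb E\big[x(\gamma u(s')-x)\big]\le\Big(\frac\gamma2-1\Big)\mathbb Ex^2+\frac12\mathbb Eu(s)^2\le-\frac{1-\gamma}2(1-2\sigma)^2\omega^2+|\omega|+\frac12 .$$

Hence $H>0$ on $(-\infty,-W]$ for some $W>\rho$.

*The iterates are trapped.* Let $\Phi(\omega)$ be the squared distance from $\omega$ to $[-W,-\rho]$. Its derivative is $2$-Lipschitz. On the compact set $\{\Phi\le\beta^2\}$, we have $\Phi'H\le0$, and TD errors are bounded by some $B'$. Until the iterates leave this set,

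$$\mathbb E[\Phi(\omega_{i+1})\mid\text{past}]\le\Phi(\omega_i)+\alpha_i^2B'^2 .$$

Since $\Phi(\omega_1)=0$, optional stopping and Markov's inequality bound the probability of ever leaving by $(B'/\beta)^2\sum_i\alpha_i^2$.

Inside the set, $\omega\le-\rho+\beta<0$. The policy at $s_0$ therefore has KL divergence at least some $c_2>0$ from the optimal, uniform policy. Since $\nu_\pi$ gives $s_0$ mass at least $1-\gamma$, equation (2) shows that the gap is at least $c_2$. □
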